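# The cost of signs and quantization in a slowly mixing high-dimensional copula autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han, Xu and Liu estimate the rank-$r$ transition matrix of a $d$-dimensional copula autoregression from the signs of $T$ observations. When the mixing time $\tau$ is a constant, they attain the optimal squared Frobenius error $rd/T$. We determine what can be achieved for large $\tau$ from signs, and more generally from any fixed partition of each coordinate into $Q$ intervals. Suppose the latent process is Gaussian with covariance eigenvalues in $[1/K,K]$ for a large constant $K$, that $r\ge37$, and that $T\gtrsim d+r\tau$. Then the best possible error is of order
$$\frac{rd}{T}+\frac{r^2\tau}{Q^3T},$$
with no logarithmic gap. Thus every sign-based estimator loses a factor $1+r\tau/d$ against the latent data, and order $(r\tau/d)^{1/3}$ levels are necessary and sufficient to remove the loss. The lower bound controls the Fisher information of the quantized path through a multiscale vector field tangent to all quantization boundaries.

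**Keywords:** high-dimensional time series; sign transformation; quantization; mixing time; Fisher information; minimax lower bound.

## 1 Introduction

Signs are a convenient summary of a multivariate time series. They need no moment assumptions, and they are unchanged by increasing transformations that preserve the medians. In binary and ordinal panels, signs or coarse categories are all that is recorded. For independent, well-conditioned Gaussian data, this reduction typically costs only a constant factor. This paper studies its cost for a persistent series in the following model.

- **Gaussian copula autoregression.** There are strictly increasing functions $\psi_1,\dots,\psi_d$ such that $\boldsymbol Z_t:=(\psi_1(X_{t1}),\dots,\psi_d(X_{td}))^{\mathsf T}$ is a centered stationary Gaussian process with
$$\boldsymbol Z_t=\mathbf A\boldsymbol Z_{t-1}+\boldsymbol E_t,\qquad \operatorname{rank}(\mathbf A)\le r\le d. \tag{1.1}$$
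The innovation $\boldsymbol E_t$ is independent of the past, and $\boldsymbol\Sigma:=\operatorname{Cov}(\boldsymbol Z_t)$ has unit diagonal.

Han, Xu and Liu (henceforth HXL) build an estimator from $\operatorname{sign}(\boldsymbol Z_1),\dots,\operatorname{sign}(\boldsymbol Z_T)$. Under geometric $\alpha$-mixing with fixed constants and $T\gtrsim d^3$, its squared Frobenius error is $O_P(rd/T)$. They prove a matching lower bound for the unquantized data. In that regime, signs lose nothing in rate.

Least squares on unquantized data can keep its rate when mixing is slow (Simchowitz et al., 2018). One may therefore hope to remove the mixing time from the error bound of HXL, perhaps by a better use of the signs such as their exact likelihood. We show that this is impossible, and we find how much improvement is available.

Let $\alpha(n)\le\exp(-n/\tau)$, let the eigenvalues of $\boldsymbol\Sigma$ lie in $[1/K,K]$ for a sufficiently large constant $K$, and let $r\ge37$. We obtain two results.

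1. For every $T$, the minimax squared error among all functions of the signs is of order
$$\min\Big\{r,\ \frac{r(d+r\tau)}{T}\Big\}.$$
Once $T\gtrsim d+r\tau$, the estimator of HXL with an eigenvalue floor attains it. The requirement $T\gtrsim d^3$ is therefore unnecessary, while the dependence on $\tau$ is unavoidable.

2. For $T\gtrsim d+r\tau$, the minimax squared error over all fixed $Q$-level interval quantizers and all estimators is of order $rd/T+r^2\tau/(Q^3T)$. Each additional bit divides the second term by eight.

### 1.1 Other related works

For unquantized low-rank autoregressions, see Negahban and Wainwright (2011), Wang and Tsay (2021), and Zheng et al. (2025). Simchowitz et al. (2018) and Zheng and Cheng (2018) treat systems near the unit root. Fan et al. (2023) study rank-based inference in sparse Gaussian copula autoregressions.

Estimation of an autoregression from clipped data goes back to Kedem (1980), and Cros et al. (2020) give vector versions. Düker et al. (2023) prove high-dimensional upper bounds for discretized Gaussian series whose lagged correlations stay away from one. Dirksen et al. (2022) analyze one-bit covariance estimation from independent samples. For one-bit Toeplitz covariance estimation, Cheng and Chen (2026) derive a lower bound from the unquantized experiment, and point out that this argument cannot detect a loss caused by quantization itself. The lower bound of HXL has the same feature. Rounded scalar diffusions are studied by Delattre and Jacod (1997) and Rosenbaum (2009). We are not aware of an earlier lower bound in which rank, mixing time and quantization interact.

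Several tools are borrowed. Representing a score as a conditional expectation of a Gaussian divergence is a technique from Malliavin calculus, used in statistics by Gobet (2001). The counting argument behind Lemma 3.2 is that of Halász (1977). Our sub-Gaussian estimate comes from the inequality of Chen et al. (2015). The penalized Yule–Walker program is that of HXL.

### 1.2 Notation

The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_{\mathsf F}$ and $\|\cdot\|_*$. The Euclidean norm of the $r$ largest singular values is $\|\mathbf M\|_{(r)}$. This is a norm, bounded by both $\|\mathbf M\|_{\mathsf F}$ and $\sqrt r\|\mathbf M\|_2$. Truncating the singular value decomposition gives
$$\mathbf M=\mathbf M'+\mathbf M'',\qquad \|\mathbf M'\|_{\mathsf F}=\|\mathbf M\|_{(r)},\qquad \|\mathbf M''\|_2\le\|\mathbf M\|_{(r)}/\sqrt r. \tag{1.2}$$

Scalar functions act entrywise, and $\iota(z):=z$. Let $Z$ be standard normal with density $\phi$, and let $H_p$ be the orthonormal Hermite polynomials. We write $f_p:=\mathbb Ef(Z)H_p(Z)$ and $\|f\|_{L^k}:=\|f(Z)\|_{L^k}$. Positive constants $c,C$ may change between occurrences. They never depend on $d,r,T,\tau$ or $Q$.

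### 1.3 Paper organization

Section 2 describes the model class and the estimator. Sections 3 and 4 give the upper and lower bounds, and Section 5 discusses their scope. The remaining proofs and the cited lemmas are in the supplementary material.

## 2 Model description and estimation procedure

### 2.1 Model description

For $K\ge2$ and $\tau\ge1$, let $\mathcal P(d,r,\tau,K)$ consist of the processes (1.1) satisfying the following two assumptions.

- **(A1)** $K^{-1}\mathbf I_d\preceq\boldsymbol\Sigma\preceq K\mathbf I_d$.
- **(A2)** The strong mixing coefficients satisfy $\alpha(n)\le\exp(-n/\tau)$ for all $n\ge1$.

These are the assumptions of HXL with $\gamma_1=1$ and $\kappa_1=1/\tau$. By Lemma A2.1 and the Markov property, the maximal correlation at lag $n$ satisfies
$$4\alpha(n)\le\varrho(n)=\|\boldsymbol\Sigma^{-1/2}\mathbf A^n\boldsymbol\Sigma^{1/2}\|_2\le2\pi\alpha(n). \tag{2.1}$$
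Since $\varrho(1)\le 1$, we have $\|\mathbf A\|_2\le K$.

A *$Q$-level quantizer* assigns at most $Q-1$ deterministic thresholds to each coordinate $j$. For $t=1,\dots,T$, it reports which of the resulting intervals contains $Z_{tj}$. Equivalently, it compares $X_{tj}$ with prescribed quantiles of its marginal law. Signs correspond to the single threshold zero, that is, to known medians.

**Remark 2.1.** HXL allow all finite segments of the latent process to be continuous and elliptical. Under mixing, such a process is Gaussian. Indeed, sequential whitening produces an infinite spherically symmetric sequence. Schoenberg's theorem then gives $\boldsymbol Z_t=R\boldsymbol G_t$, where $\boldsymbol G$ is Gaussian with unit variances and $R>0$ is an independent scalar. Šidák's inequality for the events $\{|Z_{t1}|\le1\}$ gives $\alpha(n)\ge\operatorname{Var}\{\mathbb P(|Z_{01}|\le1\mid R)\}$ for every $n$. Hence $R$ is constant.

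### 2.2 Estimation procedure

Let $Q$ be even, and use the thresholds $z_i:=\log\{i/(Q-i)\}$, $1\le i<Q$, in every coordinate. Zero is among them. Let $q^0(z)$ be the mean of $Z$ conditional on the interval containing $z$, and define
$$q:=\frac{q^0}{\mathbb E\,Zq^0(Z)},\qquad \varepsilon:=q-\iota,\qquad \eta(x):=\sum_{p\ge3}\varepsilon_p^2x^p,\qquad \chi(u):=\eta\Big(\sin\frac{\pi u}{2}\Big).$$
The function $\varepsilon$ is odd and $\varepsilon_1=0$. Thus $\mathbb Eq(Z)q(Z')=x+\eta(x)$ for a standard normal pair with correlation $x$. For $h\in\{0,1\}$, put
$$\mathbf M_h(f,g):=\frac1{T-1}\sum_{t=1}^{T-1}f(\boldsymbol Z_{t+h})\,g(\boldsymbol Z_t)^{\mathsf T}.$$

- **Step 1: Estimating the autocovariances.** Set
$$\widehat{\mathbf S}_h:=\mathbf M_h(\operatorname{sign},\operatorname{sign}),\qquad \widehat{\boldsymbol\Sigma}_h:=\mathbf M_h(q,q)-\chi(\widehat{\mathbf S}_h).$$
Obtain $\widetilde{\boldsymbol\Sigma}$ from $\widehat{\boldsymbol\Sigma}_0$ by raising each eigenvalue below $1/(2K)$ to $1/(2K)$.

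- **Step 2: Estimating the transition matrix.** Set
$$\widehat{\mathbf A}_\lambda:=\operatorname*{argmin}_{\mathbf B\in\mathbb R^{d\times d}}\ \langle\mathbf B\widetilde{\boldsymbol\Sigma}-2\widehat{\boldsymbol\Sigma}_1,\mathbf B\rangle+\lambda\|\mathbf B\|_*.$$

For $Q=2$ we have $q=\sqrt{\pi/2}\operatorname{sign}$ and $\eta(x)=\arcsin x-x$, so that $\widehat{\boldsymbol\Sigma}_h=\sin(\frac\pi2\widehat{\mathbf S}_h)$. This is the procedure of HXL, apart from the eigenvalue floor and one omitted summand at lag zero.

The next lemma collects the properties of the quantizer that we need.

**Lemma 2.2.** The following hold with absolute constants.

(a) $\|\varepsilon\|_{L^4}\le C/Q$, and $|q(x)-q(y)|\le C(1+|x-y|)$ for all $x,y$.

(b) For $f\in\{\varepsilon,\iota\varepsilon\}$, we have $\sum_{p\ge1}f_p^2/p\le CQ^{-4}$ and $\sum_{p\ge1}f_p^2/\sqrt p\le CQ^{-3}$.

(c) If $|u|<1$ and $|u+\Delta|\le1$, then
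$$|\chi(u+\Delta)-\chi(u)|\le CQ^{-3/2}\,\frac{(|u|+|\Delta|)\,|\Delta|}{\sqrt{1-u^2}}.$$

## 3 Properties of the proposed estimator

**Theorem 3.1.** For $K\ge2$ and $\beta\in(0,1)$, there is a constant $C_*=C_*(K,\beta)$ with the following property. Let $1\le r\le d$, let $Q\ge2$ be even, and suppose
$$T\ge C_*(d+r\tau),\qquad \lambda=C_*\sqrt{(d+r\tau Q^{-3})/T}.$$
Then for every process in $\mathcal P(d,r,\tau,K)$, with probability at least $1-\beta$,
$$\|\widehat{\mathbf A}_\lambda-\mathbf A\|_{\mathsf F}^2\le64K^2C_*^2\Big(\frac{rd}{T}+\frac{r^2\tau}{Q^3T}\Big).$$

The proof compares $\widehat{\boldsymbol\Sigma}_h$ with the latent *sample* autocovariances, whose slow fluctuations cancel in the Yule–Walker equation. It also shows that the latent data give error $O_P(rd/T)$ under the same sample size condition.

The exponent three has two sources. The quantization error has variance $O(Q^{-2})$. In addition, its Hermite expansion puts little weight on low degrees, and high degrees decorrelate faster than the process itself. The following lemma quantifies the second effect.

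**Lemma 3.2.** Let $\gamma$ be the autocorrelation function of a stationary sequence, with $|\gamma(u)|\le2\pi\exp(-|u|/\tau)$ for some $\tau\ge1$. Then for all real $p\ge1$,
$$\sum_{u\in\mathbb Z}|\gamma(u)|^p\le C(1+\tau/\sqrt p).$$

## 4 Minimax lower bound

Our main result shows that no other choice of thresholds or estimator improves the rate in Theorem 3.1.

**Theorem 4.1.** There are absolute constants $K_0,c>0$ with the following property. Let $37\le r\le d$, $K\ge K_0$, $\tau\ge1$, $T\ge1$ and $Q\ge2$. For every $Q$-level quantizer and every estimator $\widehat{\mathbf A}$ based on its output,
$$\sup_{\mathcal P(d,r,\tau,K)}\mathbb P\Big(\|\widehat{\mathbf A}-\mathbf A\|_{\mathsf F}^2\ge c\min\Big\{r,\ \frac{rd}T+\frac{r^2\tau}{Q^3T+Q^2\tau}\Big\}\Big)\ge\frac13.$$

Theorems 3.1 and 4.1 give the two results of the introduction, with rates understood in probability. If $T\ge C_*(d+r\tau)$, the lower bound has order $rd/T+r^2\tau/(Q^3T)$. For odd $Q$, the upper bound is applied with $Q-1$ levels. For signs, the lower bound has order $\min\{r,r(d+r\tau)/T\}$ for every $T$. When $T<C_*(d+r\tau)$, the zero estimator attains this order because $\|\mathbf A\|_{\mathsf F}^2\le K^2r$.

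*Proof.* We prove the two terms separately, using the form of Assouad's lemma in Lemma A2.5.

**Step I. The term $rd/T$.** Let $m=\lfloor r/2\rfloor$ and $\boldsymbol\Theta\in\{\pm\delta\}^{(d-m)\times m}$, where $\delta^2=\min\{1/d,1/(100T)\}$. Let the first $m$ coordinates be standard white noise $\boldsymbol\xi_t$. Let the others be $\boldsymbol\Theta\boldsymbol\xi_{t-1}$ plus independent standard white noise, and standardize.

The transition matrix has rank at most $m$ and contains the block $\boldsymbol\Theta/\sqrt{1+m\delta^2}$. The process is 1-dependent and $\alpha(1)\le1/4$, so (A2) holds. Assumption (A1) holds whenever $\|\boldsymbol\Theta\|_2$ is bounded by an absolute constant. Neighboring vertices have Kullback–Leibler divergence at most $2T\delta^2$. Pinsker's inequality and Lemma A2.5 give the lower bound $c\min\{r,rd/T\}$.

**Step II. A persistent base process.** Put
$$\kappa:=C_0/\tau,\qquad\rho:=1-\kappa,\qquad\sigma^2:=\kappa/Q,$$
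where the absolute constant $C_0$ is chosen below. If $\kappa Q>1$, then $r^2\tau/(Q^3T)\le C_0rd/T$ and Step I suffices. We therefore assume $\kappa Q\le1$, so that $\rho\ge1/2$.

A *pair of noise level* $s\le\sqrt\kappa$ is the stationary solution of
$$P_t=\rho P_{t-1}+\sqrt{1-\rho^2}\,\xi_t,\qquad V_t=\rho V_{t-1}+\kappa P_{t-1}+s\,\zeta_t, \tag{4.1}$$
where $\xi$ and $\zeta$ are independent standard white noises. Direct calculation gives
$$\operatorname{Var}P_t=1,\qquad\operatorname{Cov}(P_t,V_t)=\frac\rho{1+\rho},\qquad\operatorname{Var}V_t=\frac{1+\rho^2}{(1+\rho)^2}+\frac{s^2}{1-\rho^2}\in[\tfrac12,2].$$
The determinant of this covariance matrix is at least $1/4$.

Now let $m=\lfloor r/37\rfloor$. The base process has the following coordinates, all driven by independent noises:

- $m$ pairs $(P^k,U^k)$ of noise level $\kappa$;
- $17m$ pairs $(P^{ij},V^{ij})$ of noise level $\sigma$, for $i\le m$ and $j\le17$;
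- $m$ responses $R^i_t=\sum_{j=1}^{17}V^{ij}_{t-1}+\widetilde\xi^{\,i}_t$, where $\widetilde\xi^{\,i}$ is standard white noise;
- $d-37m$ further standard white noises.

This is an order one autoregression whose transition matrix $\mathbf A_0$ has rank at most $36m$. It splits into independent blocks of size at most $35$. The covariance of each block has bounded entries and a determinant bounded below, so its eigenvalues lie between two positive absolute constants.

From (4.1), $\|\mathbf A_0^n\|_2\le C(1+\kappa n)\rho^n$. Hence $\varrho(n)\le\min\{1,C_1\exp(-\kappa n/2)\}$ for an absolute constant $C_1\ge3$ that does not depend on $C_0$. With $C_0:=2\log C_1$, inequality (2.1) gives
$$\alpha(n)\le\tfrac14\{C_1\exp(-\kappa n/2)\}^{1/\log C_1}\le\exp(-n/\tau).$$

**Step III. The alternatives.** For $\boldsymbol\Theta\in\{\pm\delta\}^{m\times m}$ with $m\delta^2\le1$, replace each $V^{ij}$ by
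$$Y^{ij}_t:=V^{ij}_t+1\{j=1\}\sum_{k=1}^m\Theta_{ik}U^k_t,$$
and then standardize. The standard deviations lie between positive absolute constants and are the same at every vertex $\boldsymbol\Theta$.

This is an invertible linear change of coordinates, so it preserves the rank and the mixing coefficients. If $\|\boldsymbol\Theta\|_2$ is bounded by an absolute constant, so are the norms of the map and its inverse. The process then lies in $\mathcal P(d,r,\tau,K_0)$. Moreover,
$$R^i_t=\sum_jY^{ij}_{t-1}-\sum_k\Theta_{ik}U^k_{t-1}+\widetilde\xi^{\,i}_t.$$
The transition matrix therefore contains a block $-c'\boldsymbol\Theta$, where $c'\asymp1$ is known.

The main estimate is the following lemma, proved in Section A1.2.

**Lemma 4.2.** If two vertices differ in one entry, the total variation distance between the laws of their quantized data is at most $C\delta\,(Q^2+\kappa Q^3T)^{1/2}$.

Choose $\delta^2=\min\{1/m,\ c/(Q^2+\kappa Q^3T)\}$ with $c$ small. Lemma A2.5 gives a lower bound of order
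$$m^2\delta^2\asymp\min\Big\{r,\ \frac{r^2\tau}{Q^3T+Q^2\tau}\Big\}.$$
Together with Step I, this proves the theorem. □

**Remark 4.3.** The idea behind Lemma 4.2 is as follows. The response $R^i$ reveals $\sum_jV^{ij}$ accurately, so a change in $\Theta_{ik}$ forces a change in $\sum_jY^{ij}$. That change can be hidden in whichever of the 17 coordinates are currently far from their thresholds. The hiding place has to move about every $\tau/Q$ steps, and each move costs order $Q^2$ units of Fisher information.

## 5 Discussions

The constant 37 is not optimized, and the tuning parameter in Theorem 3.1 uses bounds on $K$, $r$ and $\tau$. When $Q$ grows and $T\ll d+r\tau$, we do not claim that Theorem 4.1 is sharp.

The lower bound concerns thresholds that are fixed in time and chosen before seeing the data. It does not cover dithering, sample quantiles or full ranks.

The construction uses the freedom allowed by (A2): the coordinates $U^k$ have increments of order $1/\tau$. We leave open the rate over the smaller class defined by $\varrho(1)\le1-1/\tau$.

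## References

Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280:643–689.

Cheng, Z. and Chen, S. (2026). Fixed-threshold one-bit Toeplitz covariance estimation under sparse-ruler sampling. arXiv:2606.11110.

Cros, C., Amblard, P.-O., and Manton, J. H. (2020). Vector autoregressive estimators using binary measurements. arXiv:2008.09882.

Delattre, S. and Jacod, J. (1997). A central limit theorem for normalized functions of the increments of a diffusion process, in the presence of round-off errors. *Bernoulli*, 3:1–28.

Dirksen, S., Maly, J., and Rauhut, H. (2022). Covariance estimation under one-bit quantization. *The Annals of Statistics*, 50(6).

Düker, M.-C., Lund, R., and Pipiras, V. (2023). High-dimensional latent Gaussian count time series: concentration results for autocovariances and applications. arXiv:2301.00491.

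Fan, Y., Han, F., and Park, H. (2023). Estimation and inference in a high-dimensional semiparametric Gaussian copula vector autoregressive model. *Journal of Econometrics*, 237.

Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli*, 7:899–912.

Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 8:197–211.

Han, F., Xu, S., and Liu, H. Rate-optimal estimation of a high-dimensional semiparametric time series model. Manuscript.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kedem, B. (1980). *Binary Time Series*. Marcel Dekker.

Kolmogorov, A. N. and Rozanov, Y. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and Its Applications*, 5:204–208.

Negahban, S. and Wainwright, M. J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *The Annals of Statistics*, 39:1069–1097.

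Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd edition. Springer.

Rosenbaum, M. (2009). Integrated volatility and round-off error. *Bernoulli*, 15:687–720.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I., and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. arXiv:1802.08334.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, D. and Tsay, R. S. (2021). Rate-optimal robust estimation of high-dimensional vector autoregressive models. arXiv:2107.11002.

Zheng, F., Jedra, Y., and Proutiere, A. (2025). Near-optimal rank adaptive inference of high dimensional matrices. arXiv:2510.08117.

Zheng, Y. and Cheng, G. (2018). Finite time analysis of vector autoregressive models under linear restrictions. arXiv:1811.10197.

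---

# Supplementary material

## A1 Proofs of main results

### A1.1 Proof of Theorem 3.1

Constants in this subsection may depend on $K$, and $T\ge d+r\tau$. A *net argument* means the usual union bound over $1/4$-nets of unit spheres, which have at most $9^k$ points in dimension $k$ (Vershynin, 2018, Chapter 4).

By (2.1) and (A2), any stationary square-integrable sequence $F_t=F(\boldsymbol Z_{t-2},\dots,\boldsymbol Z_{t+1})$ satisfies
$$\operatorname{Var}\Big(\frac1{T-1}\sum_{t=1}^{T-1}F_t\Big)\le\frac{C\tau}T\operatorname{Var}(F_0). \tag{A1.1}$$

**Step I. Separating a low-rank part from white noise.** Define
$$\mathcal L:=\sigma(\mathbf A\boldsymbol E_t:t\in\mathbb Z),\qquad\boldsymbol N_t:=\boldsymbol E_t-\mathbb E(\boldsymbol E_t\mid\mathbf A\boldsymbol E_t),\qquad\boldsymbol L_t:=\boldsymbol Z_t-\boldsymbol N_t.$$
The $\boldsymbol N_t$ are i.i.d. and independent of $\mathcal L$. The vector $\boldsymbol L_t=\mathbf A\boldsymbol Z_{t-1}+\mathbb E(\boldsymbol E_t\mid\mathbf A\boldsymbol E_t)$ is $\mathcal L$-measurable, because $\mathbf A^n\to\mathbf 0$ geometrically. It is a linear function of $(\boldsymbol Z_{t-1},\boldsymbol Z_t)$ and lies in a fixed subspace $\mathcal V$ of dimension at most $2r$.

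Let $\ell_j:=\operatorname{Var}L_{tj}$, so that $\sum_j\ell_j\le2Kr$. Call $j$ *light* if $\ell_j\le1/6$, and *heavy* otherwise. At most $12Kr$ indices are heavy. Let $\omega_{jk}:=\operatorname{Corr}(N_{tj},N_{tk})$, taken to be zero if a variance vanishes. The correlation matrix of the light coordinates of $\boldsymbol N_t$ has norm at most $2K$. Hence
$$\sum_{k\text{ light}}\omega_{jk}^2\le2K\qquad\text{for every }j. \tag{A1.2}$$

For a light index $j$ and a function $f$, put
$$b_{j,p}:=\mathbb E\big\{f(Z_{tj})H_p(N_{tj}/\sqrt{1-\ell_j})\mid\mathcal L\big\}.$$
The addition formula for Hermite polynomials gives
$$b_{j,p}=(1-\ell_j)^{p/2}\sum_{i\ge0}f_{p+i}\binom{p+i}p^{1/2}\ell_j^{i/2}H_i(L_{tj}/\sqrt{\ell_j}),$$
where only $i=0$ contributes if $\ell_j=0$. By Lemma A2.2,
$$\|b_{j,p}-\mathbb Eb_{j,p}\|_{L^4}^2\le\sum_{i\ge1}f_{p+i}^2\binom{p+i}p(3\ell_j)^i. \tag{A1.3}$$

We split each centered sample matrix into a slow part and a fast part:
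$$\mathbf M_h^{\mathrm s}:=\mathbb E(\mathbf M_h\mid\mathcal L)-\mathbb E\mathbf M_h,\qquad\mathbf M_h^{\mathrm f}:=\mathbf M_h-\mathbb E(\mathbf M_h\mid\mathcal L).$$
Write $\overline{\boldsymbol\Sigma}_h:=\mathbf M_h(\iota,\iota)$ and $\boldsymbol\Sigma_h:=\mathbb E\overline{\boldsymbol\Sigma}_h$. Since $\mathbb E\mathbf M_h(q,q)=\boldsymbol\Sigma_h+\eta(\boldsymbol\Sigma_h)$, we have
$$\begin{aligned}\widehat{\boldsymbol\Sigma}_h-\overline{\boldsymbol\Sigma}_h={}&\mathbf M_h^{\mathrm s}(\varepsilon,\varepsilon)+\mathbf M_h^{\mathrm s}(\iota,\varepsilon)+\mathbf M_h^{\mathrm s}(\varepsilon,\iota)\\&+\mathbf M_h^{\mathrm f}(q,q)-\mathbf M_h^{\mathrm f}(\iota,\iota)-\{\chi(\widehat{\mathbf S}_h)-\eta(\boldsymbol\Sigma_h)\}.\end{aligned} \tag{A1.4}$$
Steps II–IV bound these terms.

**Step II.1. The quadratic slow part.** We show that every centered $f$ satisfies
$$\mathbb E\|\mathbf M_h^{\mathrm s}(f,f)\|_{\mathsf F}^2\le C\|f\|_{L^4}^4\,r^2\tau/T. \tag{A1.5}$$
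Normalize so that $\|f\|_{L^4}=1$, and set $\mu_{tj}:=\mathbb E\{f(Z_{tj})\mid\mathcal L\}$. Then
$$\mathbb E\{f(Z_{t+h,j})f(Z_{tk})\mid\mathcal L\}=\mu_{t+h,j}\,\mu_{tk}+1\{h=0\}\,c_{jk},$$
where $c_{jk}$ is the conditional covariance at time $t$. By (A1.1), it suffices to bound the sum of the variances of these expressions by $Cr^2$.

We have $\|\mu_{tj}\|_{L^4}^2\le6\ell_j$. This follows from (A1.3) for light $j$ and from Jensen's inequality for heavy $j$. The products of means therefore contribute at most $36(\sum_j\ell_j)^2\le Cr^2$.

Lemma A2.1, applied conditionally on $\mathcal L$, gives $\mathbb Ec_{jk}^2\le\omega_{jk}^2$. By (A1.2), pairs containing a heavy index contribute at most $Cr^2$. For two light indices we claim that
$$\operatorname{Var}(c_{jk})\le C\omega_{jk}^2(\ell_j+\ell_k).$$
By (A1.2), these bounds sum to at most $Cr$, so the claim implies (A1.5).

Suppose first that $|\omega_{jk}|\le1/2$. Mehler's formula gives $c_{jk}=\sum_{p\ge1}\omega_{jk}^pb_{j,p}b_{k,p}$. The conditional Cauchy–Schwarz inequality gives $\|b_{j,p}\|_{L^4}\le1$, and the right side of (A1.3) is at most $6\cdot2^p\ell_j$. Thus $b_{j,p}b_{k,p}$ has standard deviation at most $C2^{p/2}\sqrt{\ell_j+\ell_k}$. Summing over $p$ proves the claim.

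Suppose next that $|\omega_{jk}|>1/2$. By (A1), the squared canonical correlation between $(Z_{tj},Z_{tk})$ and $\mathcal L$ is at most $K(\ell_j+\ell_k)$. Lemma A2.1 gives $\operatorname{Var}(\mu_{tj}\mu_{tk}+c_{jk})\le K(\ell_j+\ell_k)$. Since $\operatorname{Var}(\mu_{tj}\mu_{tk})\le36\ell_j\ell_k$, the claim follows again.

**Step II.2. The mixed slow parts.** We show that
$$\mathbb E\|\mathbf M_h^{\mathrm s}(\iota,\varepsilon)\|_{\mathsf F}^2+\mathbb E\|\mathbf M_h^{\mathrm s}(\varepsilon,\iota)\|_{\mathsf F}^2\le Cr^2(1+\tau Q^{-3})/T. \tag{A1.6}$$
By transposition and stationarity, it suffices to treat $\mathbf M_h^{\mathrm s}(\iota,\varepsilon)$ for $h\in\{-1,0,1\}$. Its $k$-th column lies in the span of $\mathcal V$ and $\operatorname{Cov}(\boldsymbol N_t,N_{tk})$, which has dimension at most $2r+1$. For a unit vector $\boldsymbol v$ in this span, put $\xi_t:=\boldsymbol v^{\mathsf T}\boldsymbol Z_{t+h}$ and $W_t:=Z_{tk}$. It is enough to prove
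$$\operatorname{Var}\,\mathbb E\Big\{\frac1{T-1}\sum_t\xi_t\,\varepsilon(W_t)\ \Big|\ \mathcal L\Big\}\le C\ell_k(1+\tau Q^{-3})/T. \tag{A1.7}$$

If $k$ is light, take $f=\varepsilon$ in the definition of $b_{k,p}$. Then
$$\mathbb E\{\xi_t\varepsilon(W_t)\mid\mathcal L\}=(\boldsymbol v^{\mathsf T}\boldsymbol L_{t+h})\,b_{k,0}+c'b_{k,1},\qquad|c'|\le\sqrt K.$$
Both $b_{k,0}$ and $b_{k,1}$ are centered. By (A1.3) and Lemma 2.2(b), their squared $L^4$ norms are at most $C\ell_k\sum_p\varepsilon_p^2/p\le C\ell_kQ^{-4}$. Now (A1.1) gives (A1.7).

If $k$ is heavy, we drop the conditional expectation, which can only increase the variance. Write $\xi_t=xW_t+y\xi_t'$, where $x^2+y^2\le K$ and $\xi'_t$ is standard normal and independent of $W_t$. Let $\gamma=\gamma(u):=\operatorname{Cov}(W_0,W_u)$. The lag-$u$ covariance of $W_t\varepsilon(W_t)$ is $\sum_{p\ge1}(\iota\varepsilon)_p^2\gamma^p$. By Wick's formula, that of $\xi'_t\varepsilon(W_t)$ is
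$$\sum_{p\ge3}\varepsilon_p^2\big\{\operatorname{Cov}(\xi_0',\xi_u')\,\gamma^p+p\operatorname{Cov}(\xi_0',W_u)\operatorname{Cov}(W_0,\xi_u')\,\gamma^{p-1}\big\}.$$
Each of the last two covariances is at most $\sqrt{1-\gamma^2}$ in absolute value, by Bessel's inequality. The expression in braces is therefore bounded in absolute value by
$$|\gamma|^p+p(1-\gamma^2)|\gamma|^{p-1}\le C|\gamma|^{p/3}.$$
By Lemmas 3.2 and 2.2, the absolute covariances of each of the two sequences sum over $u$ to at most $C(1+\tau Q^{-3})$. Since $\ell_k>1/6$, this proves (A1.7).

**Step III. The fast parts.** We show that for $f\in\{q,\iota\}$,
$$\mathbb E\|\mathbf M_h^{\mathrm f}(f,f)\|_{(r)}^2\le Crd/T. \tag{A1.8}$$
Given $\mathcal L$, the summands are 1-dependent, so each entry has second moment at most $C/T$. The heavy rows and columns thus contribute at most $Crd/T$ in expected squared Frobenius norm. We now restrict all vectors to the light coordinates.

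Write $f(\boldsymbol Z_t)=\boldsymbol\mu_t+\boldsymbol u_t$, where $\boldsymbol\mu_t$ is the conditional mean. Given $\mathcal L$, the $\boldsymbol u_t$ are independent and centered, and $|u_{tj}|\le C(1+|N_{tj}|)$ by Lemma 2.2(a). Lemma A2.3 with $p=2K$ gives
$$\mathbb E\{\exp(\boldsymbol v^{\mathsf T}\boldsymbol u_t)\mid\mathcal L\}\le\exp(C\|\boldsymbol v\|_2^2)\qquad\text{for all }\boldsymbol v. \tag{A1.9}$$
Separate odd and even $t$, and apply Bernstein's inequality with a net argument. The conditionally centered sum $\sum_t\boldsymbol u_{t+h}\boldsymbol u_t^{\mathsf T}$ then has expected squared operator norm at most $C(dT+d^2)\le CdT$.

Up to transposition, each of the two cross terms is $\mathbf D\mathbf U^{\mathsf T}$, where $\mathbf D$ and $\mathbf U$ consist of $T-1$ consecutive columns $\boldsymbol\mu_t$ and $\boldsymbol u_t$ respectively. Split $\mathbf D=\mathbf D'+\mathbf D''$ as in (1.2). A variance calculation for $\mathbf D'$, and (A1.9) with a net argument for $\mathbf D''$, give
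$$\mathbb E\big(\|\mathbf D\mathbf U^{\mathsf T}\|_{(r)}^2\mid\mathcal L\big)\le Cd\big(\|\mathbf D'\|_{\mathsf F}^2+r\|\mathbf D''\|_2^2\big)\le Cd\,\|\mathbf D\|_{(r)}^2.$$
Now $\boldsymbol\mu_t\boldsymbol\mu_t^{\mathsf T}\preceq\mathbb E\{f(\boldsymbol Z_t)f(\boldsymbol Z_t)^{\mathsf T}\mid\mathcal L\}$. Also, $\operatorname{Cov}f(\boldsymbol Z_t)=\sum_{p\ge1}f_p^2\boldsymbol\Sigma^{\circ p}$ has norm at most $K\|f\|_{L^2}^2$, by the Schur product theorem. Stationarity and (A1.5) yield
$$\mathbb E\|\mathbf D\|_{(r)}^2\le T\big\{Cr+\sqrt r\,\mathbb E\|\mathbf M_0^{\mathrm s}(f,f)\|_{\mathsf F}\big\}\le CrT.$$
Dividing by $(T-1)^2$ proves (A1.8).

**Step IV. The bias correction.** We show that
$$\mathbb E\|\chi(\widehat{\mathbf S}_h)-\eta(\boldsymbol\Sigma_h)\|_{\mathsf F}^2\le CQ^{-3}(d+r^2\tau)/T. \tag{A1.10}$$
Let $x$ be an entry of $\boldsymbol\Sigma_h$. The corresponding entry of $\widehat{\mathbf S}_h$ is $u+\Delta^{\mathrm f}+\Delta^{\mathrm s}$, where $u=\frac2\pi\arcsin x$ and $\chi(u)=\eta(x)$.

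If $|x|\le1-1/K$, Lemma 2.2(c) bounds the squared error by
$$CQ^{-3}\{u^2(\Delta^{\mathrm f})^2+(\Delta^{\mathrm f})^4+(\Delta^{\mathrm s})^2\}.$$
Boundedness and conditional 1-dependence give $\mathbb E(\Delta^{\mathrm f})^4\le C/T^2$. Moreover, $\sum u^2\le\|\boldsymbol\Sigma_h\|_{\mathsf F}^2\le K^2d$. Using (A1.5) with $f=\operatorname{sign}$, these entries contribute at most $CQ^{-3}(d/T+d^2/T^2+r^2\tau/T)$.

Entries with $|x|=1$ are estimated exactly. By (A1), this covers all remaining entries for $h=0$. For $h=1$, at most $4\|\boldsymbol\Sigma_1\|_{\mathsf F}^2\le4K^2r$ entries remain. A product of two signs has variance $1-u^2$. By (A1.1) and Lemma 2.2(c), each of these entries therefore contributes at most $CQ^{-3}\tau/T$. This proves (A1.10).

**Step V. Conclusion.** Combining (A1.4)–(A1.6), (A1.8), (A1.10) and Lemma 2.2(a), we obtain
$$\mathbb E\|\widehat{\boldsymbol\Sigma}_h-\overline{\boldsymbol\Sigma}_h\|_{(r)}^2\le Cr(d+r\tau Q^{-3})/T. \tag{A1.11}$$

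We need two standard bounds for the latent data. For a unit vector $\boldsymbol v$, the Gaussian vector $(\boldsymbol v^{\mathsf T}\boldsymbol L_t)_{1\le t<T}$ has a covariance matrix with trace at most $KT$ and norm at most $C\tau$. Its squared length is therefore within $C(\sqrt{\tau Tx}+\tau x)$ of its mean with probability at least $1-2\exp(-x)$. A net argument in $\mathcal V$ controls $\sum_t\boldsymbol L_t\boldsymbol L_t^{\mathsf T}$. Net arguments in $\mathbb R^d$ control $\sum_t\boldsymbol N_t\boldsymbol N_t^{\mathsf T}$ and, conditionally on $\mathcal L$, $\sum_t\boldsymbol L_t\boldsymbol N_t^{\mathsf T}$. Together they give
$$\mathbb E\|\overline{\boldsymbol\Sigma}_0-\boldsymbol\Sigma\|_2^2\le C(d+r\tau)/T. \tag{A1.12}$$
Next, $\overline{\boldsymbol\Sigma}_1-\mathbf A\overline{\boldsymbol\Sigma}_0=(T-1)^{-1}\sum_t\boldsymbol E_{t+1}\boldsymbol Z_t^{\mathsf T}$. For unit vectors $\boldsymbol u,\boldsymbol v$, the Gaussian exponential supermartingale gives
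$$\mathbb P\big\{\boldsymbol u^{\mathsf T}(\overline{\boldsymbol\Sigma}_1-\mathbf A\overline{\boldsymbol\Sigma}_0)\boldsymbol v>x,\ \|\overline{\boldsymbol\Sigma}_0\|_2\le2K\big\}\le\exp\{-(T-1)x^2/(4K^2)\}. \tag{A1.13}$$

On the event $\|\overline{\boldsymbol\Sigma}_0-\boldsymbol\Sigma\|_2\le1/(2K)$, we have $(2K)^{-1}\mathbf I_d-\widehat{\boldsymbol\Sigma}_0\preceq\overline{\boldsymbol\Sigma}_0-\widehat{\boldsymbol\Sigma}_0$. The matrix $\widetilde{\boldsymbol\Sigma}-\widehat{\boldsymbol\Sigma}_0$ is the positive part of the left side. Weyl's monotonicity theorem thus gives
$$\|\widetilde{\boldsymbol\Sigma}-\overline{\boldsymbol\Sigma}_0\|_{(r)}\le2\|\widehat{\boldsymbol\Sigma}_0-\overline{\boldsymbol\Sigma}_0\|_{(r)}.$$
Put
$$\mathbf R:=\widehat{\boldsymbol\Sigma}_1-\mathbf A\widetilde{\boldsymbol\Sigma}=(\widehat{\boldsymbol\Sigma}_1-\overline{\boldsymbol\Sigma}_1)+(\overline{\boldsymbol\Sigma}_1-\mathbf A\overline{\boldsymbol\Sigma}_0)+\mathbf A(\overline{\boldsymbol\Sigma}_0-\widetilde{\boldsymbol\Sigma}).$$
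Apply Markov's inequality to (A1.11) and (A1.12), and a net argument to (A1.13). For $C_*$ large enough, $\|\mathbf R\|_{(r)}\le\lambda\sqrt r/2$ with probability at least $1-\beta$.

On this event, let $\boldsymbol\Delta:=\widehat{\mathbf A}_\lambda-\mathbf A$. Optimality of $\widehat{\mathbf A}_\lambda$, followed by (1.2) for $\mathbf R$, gives
$$\begin{aligned}\frac{\|\boldsymbol\Delta\|_{\mathsf F}^2}{2K}&\le2\langle\mathbf R,\boldsymbol\Delta\rangle+\lambda\big(\|\mathbf A\|_*-\|\mathbf A+\boldsymbol\Delta\|_*\big)\\&\le\lambda\sqrt r\|\boldsymbol\Delta\|_{\mathsf F}+\lambda\big(\|\boldsymbol\Delta\|_*+\|\mathbf A\|_*-\|\mathbf A+\boldsymbol\Delta\|_*\big).\end{aligned}$$
Let $\boldsymbol\Delta^\perp$ be the part of $\boldsymbol\Delta$ orthogonal to both the row and column spaces of $\mathbf A$. Then $\|\mathbf A+\boldsymbol\Delta^\perp\|_*=\|\mathbf A\|_*+\|\boldsymbol\Delta^\perp\|_*$, and $\boldsymbol\Delta-\boldsymbol\Delta^\perp$ has rank at most $2r$. The last bracket is therefore at most $2\sqrt{2r}\|\boldsymbol\Delta\|_{\mathsf F}$. Hence $\|\boldsymbol\Delta\|_{\mathsf F}\le8K\lambda\sqrt r$. □

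### A1.2 The remainder of the proof of Theorem 4.1

We prove Lemma 4.2. All constants here are absolute.

**Step I. A more informative experiment.** Suppose the two vertices differ in entry $(i,k)$. Let $\theta:=\Theta_{ik}$ vary over $[-\delta,\delta]$. We work with the unstandardized coordinates and keep their thresholds fixed, which is possible because the thresholds agree at the two endpoints. Drop the indices $i$ and $k$, and let $\mathcal T^j$ be the threshold set of $Y^j$. We may assume it is nonempty.

Let $\mathcal G$ be generated by all driving noises except the noises $\zeta^1,\dots,\zeta^{17}$ of $V^1,\dots,V^{17}$. For $0\le t\le T$,
$$Y^j_t=\mu^j_t+\theta U_t1\{j=1\}+G^j_t,\qquad G^j_t:=\sigma\sum_{u\ge0}\rho^u\zeta^j_{t-u}.$$
Here $\mu$ and $U$ are $\mathcal G$-measurable and do not depend on $\theta$. A bar will denote summation over $j$.

The quantized data are a function, not depending on $\theta$, of three objects: the noises generating $\mathcal G$, the quantization box $\mathcal C\subset\mathbb R^{17(T+1)}$ containing $Y=(Y_t^j)$, and the exact sums $\bar G=(\bar G_t)_{t=0}^T$. It suffices to bound the total variation distance when all three are revealed. Let $p_\theta$ be the Gaussian density of $Y$ given $\mathcal G$, and let $\boldsymbol\Gamma$ be its covariance.

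**Step II. Weights that vanish at the thresholds.** Choose $B=2^n$ with $B\le1/(\kappa Q)<2B$. For each level $\nu=0,\dots,n$, consider the tent functions
$$\varphi(t)=\big(1-2^\nu|t-u|/B\big)_+,\qquad u\in2^{-\nu}B\,\mathbb Z.$$
Keep those for which $I_\varphi:=\{t\in\{0,\dots,T\}:\varphi(t)>0\}$ is nonempty, and write $\nu(\varphi)$ for the level. At each level the tents sum to one on $\{0,\dots,T\}$. For $y\in\mathbb R^{17(T+1)}$, define
$$D^j_t:=\min\{1,Q\operatorname{dist}(y^j_t,\mathcal T^j)\},\qquad a^j_t:=\sum_\varphi4^{-\nu(\varphi)}\varphi(t)\min_{s\in I_\varphi}D^j_s,\qquad\pi^j_t:=\frac{a^j_t}{\bar a_t}.$$
Level $\nu$ contributes $4^{-\nu}$ times a linear interpolation of numbers in $[0,1]$ on a grid of mesh $2^{-\nu}B$. At level $n$, the sets $I_\varphi$ are singletons. Consequently,
$$4^{-n}D^j_t\le a^j_t\le2D^j_t,\qquad|a^j_t-a^j_{t-1}|\le2/B. \tag{A1.14}$$
In particular, $\pi^j_t=0$ whenever $y^j_t$ is a threshold and $\bar a_t>0$.

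We next bound the denominator at $y=Y$, without conditioning on $\mathcal G$. For $j\ge2$ we have $Y^j=V^j$. Since $V^j_t$ has a bounded density, $\mathbb P(D^j_t<x)\le Cx$ for $0<x\le1$. For $b=2^{-\nu}B$ with $\nu\le n$, equation (4.1) and Doob's inequality give
$$\Big\|\max_{|s-t|\le2b}|V^j_s-V^j_t|\Big\|_{L^2}\le C(\kappa b+\sigma\sqrt b)\le C2^{-\nu/2}/Q.$$
Take $x=2^{-\nu/3}$. Outside an event of probability at most $Cx$, we have $D^j_t\ge x$ and the displayed maximum is at most $x/(2Q)$. Level $\nu$ alone then gives $a^j_t\ge4^{-\nu}x/2=x^7/2$. For $\nu>n$, the same conclusion follows from (A1.14). Therefore $\mathbb P(a^j_t<z)\le Cz^{1/7}$ for all $z>0$.

The processes $V^j$ are independent and $15/7>2$. It follows that
$$\mathbb E\Big(\sum_{j\in J}a^j_t\Big)^{-2}\le C\qquad\text{for all }t\text{ and all }J\subset\{2,\dots,17\}\text{ with }|J|\ge15. \tag{A1.15}$$

**Step III. Integration by parts inside each box.** Condition on $\mathcal G$. Consider a test function $F$ that equals $F_{\mathcal C}(\bar G)$ on each box $\mathcal C$, where $F_{\mathcal C}$ is smooth, compactly supported and bounded by one. Such functions determine the total variation distance. Since $\bar G=\bar Y-\bar\mu-\theta U$,
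$$\frac{\mathrm d}{\mathrm d\theta}\mathbb E_\theta(F\mid\mathcal G)=-\sum_{\mathcal C}\int_{\mathcal C}\sum_tU_t\Big\{(\partial_tF_{\mathcal C})\,p_\theta+F_{\mathcal C}\,\frac{\partial p_\theta}{\partial y^1_t}\Big\}\,\mathrm dy.$$
Inside a box, $\partial F/\partial y^j_t=\partial_tF_{\mathcal C}$ for every $j$. Thus $\partial_tF_{\mathcal C}=\sum_j\pi^j_t\,\partial F/\partial y^j_t$.

On almost every coordinate line, $\pi$ is Lipschitz, because the other 16 series keep each $\bar a_t$ bounded below. We may therefore integrate by parts in $y^j_t$. The boundary terms vanish, since $\pi^j_t=0$ at the thresholds. We obtain
$$\frac{\mathrm d}{\mathrm d\theta}\mathbb E_\theta(F\mid\mathcal G)=\int F\operatorname{div}(w\,p_\theta)\,\mathrm dy,\qquad w^j_t:=U_t\big(\pi^j_t-1\{j=1\}\big).$$

Given $\mathcal G$, the field $w$ is bounded, and the derivatives of $w_t^j$ are bounded by a multiple of $1/\bar a_t$. By (A1.14), $1/\bar a_t\le4^n/\bar D_t$, which lies in $L^2(p_\theta)$. Lemma A2.4 therefore applies. After using the Cauchy–Schwarz inequality, integrating in $\theta$ and averaging over $\mathcal G$, we see that the total variation distance is at most
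$$\delta\sup_{|\theta|\le\delta}\Big[\underbrace{\mathbb E_\theta\,w^{\mathsf T}\boldsymbol\Gamma^{-1}w}_{J_1}+\underbrace{\mathbb E_\theta\operatorname{Tr}\{(\nabla w)^2\}}_{J_2}\Big]^{1/2}. \tag{A1.16}$$

**Step IV. Bounding $J_1$.** The $G^j$ are independent stationary AR(1) sequences, so
$$\sigma^2\,w^{\mathsf T}\boldsymbol\Gamma^{-1}w=(1-\rho^2)\|w_0\|_2^2+\sum_{t=1}^T\|w_t-\rho w_{t-1}\|_2^2.$$
With $\boldsymbol e_1$ the first basis vector of $\mathbb R^{17}$,
$$w_t-\rho w_{t-1}=(U_t-\rho U_{t-1})(\pi_{t-1}-\boldsymbol e_1)+U_t(\pi_t-\pi_{t-1}).$$
By (4.1), $\mathbb E(U_t-\rho U_{t-1})^2=2\kappa^2$. By (A1.14), $\|\pi_t-\pi_{t-1}\|_2\le C/(B\bar a_t)$. Since $U$ is independent of $V^2,\dots,V^{17}$, (A1.15) gives $\mathbb E(U_t^2/\bar a_t^2)\le C$. Hence
$$J_1\le C\,\frac Q\kappa\Big(\kappa+T\kappa^2+\frac T{B^2}\Big)\le C(Q+\kappa Q^3T).$$

**Step V. Bounding $J_2$.** Let $s^l_\varphi$ be the almost surely unique minimizer of $\operatorname{dist}(Y^l_s,\mathcal T^l)$ over $s\in I_\varphi$. Differentiating the weights gives
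$$\Big|\frac{\partial w^j_t}{\partial y^l_s}\Big|\le Q\,\frac{|U_t|}{\bar a_t}\sum_\varphi4^{-\nu(\varphi)}1\{t\in I_\varphi,\ s=s^l_\varphi\}.$$
Let $\Xi^l_\varphi$ be the value of $|U_s|/\bar a_s$ at $s=s^l_\varphi$. Then
$$\operatorname{Tr}\{(\nabla w)^2\}=\sum_{j,l,s,t}\frac{\partial w^j_t}{\partial y^l_s}\frac{\partial w^l_s}{\partial y^j_t}\le Q^2\sum_{j,l}\ \sum_{\varphi,\varphi':\,I_\varphi\cap I_{\varphi'}\ne\emptyset}4^{-\nu(\varphi)-\nu(\varphi')}\,\Xi^l_\varphi\,\Xi^j_{\varphi'}.$$

The processes with indices outside $\{1,l\}$ are independent of $(U,Y^l)$, and there are at least 15 of them. Conditioning on $(U,Y^l)$ and applying (A1.15), we get
$$\mathbb E(\Xi^l_\varphi)^2\le C\,\mathbb E\max_{s\in I_\varphi}U_s^2\le C.$$
The last inequality holds because $|I_\varphi|\le2/\kappa$ and each increment of $U$ has $L^2$ norm at most $C\kappa$.

There are at most $2^\nu(T/B+2)$ tents at level $\nu$. Each meets at most four tents of any given level $\nu'\le\nu$. Therefore
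$$J_2\le CQ^2(1+T/B)\sum_{\nu'\le\nu}2^\nu4^{-\nu-\nu'}\le C(Q^2+\kappa Q^3T).$$
Substituting the bounds for $J_1$ and $J_2$ into (A1.16) proves Lemma 4.2. □

## A2 Proofs of the other results

### A2.1 Proof of Lemma 2.2

Let $\varepsilon^0:=q^0-\iota$ and $s(z):=\phi(z)^{-1}\int_{-\infty}^z\varepsilon^0\phi$. Since $\varepsilon^0$ has mean zero on each interval, $s$ vanishes at the thresholds. Integration by parts gives
$$\mathbb E\,\varepsilon^0(Z)g(Z)=-\mathbb E\,s(Z)g'(Z) \tag{A2.1}$$
for every $g$ that is a polynomial on each interval.

Consider a bounded interval of length $w$ containing $z$. The formula for the thresholds gives $w\le\log4$. The interval has logistic probability $1/Q$, and the logistic density at $x$ is at least $\exp(-|x|)/4$. Hence $w\le16\exp(|z|)/Q$. Integrating from $z$ to the endpoint farther from zero gives $|s(z)|\le w^2$. On the two unbounded intervals, $0\le s\le1$ and $\exp(|z|)\ge Q/2$. In all cases,
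$$|s(z)|\le C\exp(2|z|)/Q^2.$$

(a) Taking $g=(\varepsilon^0)^3$ in (A2.1) gives $\|\varepsilon^0\|_{L^4}^2\le3\|s\|_{L^2}\le CQ^{-2}$. Put
$$b:=\mathbb EZq^0(Z)=\|q^0\|_{L^2}^2=1-\|\varepsilon^0\|_{L^2}^2.$$
The partition refines the sign, so $b\ge2/\pi$. Since $\varepsilon=\{\varepsilon^0+(1-b)\iota\}/b$, the first assertion follows. The second holds because $q^0(z)$ is within $2$ of the projection of $z$ onto $[z_1,z_{Q-1}]$.

(b) By (A2.1), $\mathbb E\varepsilon g=b^{-1}\mathbb E(1-b-s)g'$ for polynomials $g$. Apply this to a centered polynomial $g$ and to $\iota g$, and use $\|g\|_{L^2}\le\|g'\|_{L^2}$. For $f\in\{\varepsilon,\iota\varepsilon\}$ we obtain
$$|\mathbb Efg|\le CQ^{-2}\|g'\|_{L^2}=CQ^{-2}\Big(\sum_{p\ge1}p\,g_p^2\Big)^{1/2}.$$
Duality gives $\sum_{p\ge1}f_p^2/p\le CQ^{-4}$. Part (a) gives $\sum_pf_p^2\le CQ^{-2}$, and the Cauchy–Schwarz inequality gives the remaining bound.

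(c) Let $Z,Z'$ be a standard normal pair with correlation $x\in[0,1)$. We use the Maurey–Pisier rotation argument. Join $Z$ to $Z'$ by a rotation through the angle $\arccos x$. Along the rotation, position and velocity are independent standard normals. Hence, for smooth nondecreasing $g$ with bounded derivative,
$$\mathbb E|g(Z)-g(Z')|\le\arccos(x)\,\mathbb Eg'(Z)=\arccos(x)\,\mathbb EZg(Z).$$
By approximation, the bound by the last expression also holds for $q$. Thus $W:=\varepsilon(Z)-\varepsilon(Z')$ satisfies $\mathbb E|W|\le C\sqrt{1-x}$, and
$$2\{\eta(1)-\eta(x)\}=\mathbb EW^2\le(\mathbb E|W|\,\mathbb E|W|^3)^{1/2}\le CQ^{-3/2}(1-x)^{1/4}.$$
On $(0,1)$, the function $\eta$ is convex and $\eta'(x)/x$ is increasing. It follows that $\eta'(x)\le CQ^{-3/2}x(1-x)^{-3/4}$. Since $1-|\sin(\pi u/2)|\asymp(1-|u|)^2$, this gives
$$|\chi'(u)|\le CQ^{-3/2}|u|/\sqrt{1-u^2}.$$
Integrate along $u+t\Delta$ for $0\le t\le1$, using $1-(u+t\Delta)^2\ge(1-t)(1-u^2)$. □

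### A2.2 Proof of Lemma 3.2

The quantity $\vartheta(u):=\arccos|\gamma(u)|$ is the angle in $L^2$ between the lines spanned by two centered terms of the sequence at distance $u$. By stationarity and the triangle inequality, $\vartheta(u+u')\le\vartheta(u)+\vartheta(u')$.

Let $\mathcal B_x:=\{u\in\mathbb Z:\vartheta(u)\le x\}$. The assumption gives $|\mathcal B_1|\le C\tau$. For $0<x\le1$ and $k=\lfloor1/x\rfloor$, the $k$-fold sumset of $\mathcal B_x$ lies in $\mathcal B_1$ and has at least $k(|\mathcal B_x|-1)+1$ elements. Hence $|\mathcal B_x|\le1+C\tau x$.

Since $|\gamma(u)|\le\exp\{-\vartheta(u)^2/2\}$, this counting bound gives
$$\sum_{u\in\mathcal B_1}|\gamma(u)|^p\le\int_0^\infty(1+C\tau x)\,px\exp(-px^2/2)\,\mathrm dx\le1+C\tau/\sqrt p.$$
The remaining terms sum to at most $(\cos1)^{p-1}\sum_u|\gamma(u)|\le C\tau/\sqrt p$. □

### A2.3 Auxiliary lemmas

The first four lemmas are known results.

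**Lemma A2.1** (Kolmogorov and Rozanov, 1960; Janson, 1997, Chapter 10). For two jointly Gaussian families, the maximal correlation $\varrho$ between the generated $\sigma$-fields equals the supremum of the correlations between their linear spans. Their strong mixing coefficient satisfies $4\alpha\le\varrho\le2\pi\alpha$.

**Lemma A2.2** (Nelson's hypercontractivity; Janson, 1997, Chapter 5). For real coefficients $c_i$, we have $\|\sum_ic_iH_i\|_{L^4}^2\le\sum_i3^ic_i^2$.

**Lemma A2.3** (Chen et al., 2015, Theorem 1). Let $(\xi_j)$ be a centered Gaussian vector with unit variances and covariance matrix $\preceq p\,\mathbf I$. For nonnegative measurable functions $F_j$,
$$\mathbb E\prod_jF_j(\xi_j)\le\prod_j\{\mathbb EF_j(\xi_j)^p\}^{1/p}.$$

**Lemma A2.4** (Nualart, 2006, Section 1.3). Let $p$ be a Gaussian density with nonsingular covariance $\boldsymbol\Gamma$. If a vector field $w$ and its weak derivatives lie in $L^2(p)$, then
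$$\int\frac{\{\operatorname{div}(wp)\}^2}{p}=\int\big[w^{\mathsf T}\boldsymbol\Gamma^{-1}w+\operatorname{Tr}\{(\nabla w)^2\}\big]\,p.$$

The last lemma is a version of Assouad's lemma (Tsybakov, 2009, Chapter 2).

**Lemma A2.5.** Let the laws $\mathbb P_{\boldsymbol\Theta}$ be indexed by $\{\pm\delta\}^{p\times m}$ with $m\le p$. Suppose neighboring vertices have total variation distance at most $1/10$. Then for every estimator $\widehat{\boldsymbol\Theta}$, there is a vertex with $\|\boldsymbol\Theta\|_2\le C\delta\sqrt p$ and
$$\mathbb P_{\boldsymbol\Theta}\big(\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta\|_{\mathsf F}^2\ge pm\delta^2/10\big)\ge1/3.$$

*Proof.* Draw $\boldsymbol\Theta$ uniformly. The sign of each entry of $\widehat{\boldsymbol\Theta}$ is wrong with probability at least $0.45$. The fraction of wrong signs is therefore at least $0.1$ with probability at least $0.35/0.9$, and each wrong sign costs at least $\delta^2$. Hoeffding's inequality and a net argument give $\mathbb P(\|\boldsymbol\Theta\|_2>C\delta\sqrt p)\le0.05$ for an absolute constant $C$. Since $0.35/0.9-0.05>1/3$, some vertex has both properties. □
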